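# Minimax Difference-in-Differences Estimation below the Root-n Rate when Outcomes are Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testa, Kennedy and Reimherr (2025) showed that Difference-in-Differences (DiD) with an outcome missing at random admits an efficient estimator, provided that a second-order remainder is negligible. We study the accuracy that can be achieved without that proviso, for any number of periods and any family of missingness patterns. The patterns need not be monotone or include complete cases. Under Hölder conditions on the missingness mechanism and the outcome law, we construct an estimator with an explicit rate at every smoothness level. For every pattern family, we prove a matching lower bound over a range that includes all smoothness ratios between 1/4 and 4. The match is up to constants in two regimes, and up to logarithms in a third, where the classical rate of higher-order influence function theory is unattainable. For sufficiently long rotating panels with binary outcomes, our exponent is minimax at every smoothness level. It passes through an unbounded number of regimes.

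## 1 Introduction

DiD recovers the *average treatment effect on the treated* (ATT) by comparing how outcomes change in treated and untreated units. In real panels some outcomes are absent, and whether one is recorded may depend on the others. Building on Sant'Anna and Zhao (2020), Testa, Kennedy and Reimherr (2025), henceforth TKR, derived the two-period efficiency bound when one outcome is *missing at random* (MAR) given the other. Their main result, Theorem 3.8, states that a cross-fitted estimator attains this bound if its remainder is $o_P(n^{-1/2})$. For nuisance functions of smoothness $\alpha$ and $\beta$ in dimension $d$, the usual product of regression rates verifies this only when $\alpha\beta>d^2/4$. The theorem does not say what is possible otherwise, and it does not allow outcome-dependent missingness in both periods.

Two lines of work bear on these questions. For a single missing response, Robins et al. (2009) proved the lower bound $n^{-2s/(2s+d)}$ when $s=\alpha+\beta<d/2$. Higher-order influence functions attain it under an additional smoothness condition on a weighted covariate density (Robins et al., 2008, 2017). That condition can be dropped when $s>d/2$ (Liu et al., 2017), and Zhang et al. (2026) extend higher-order methods to parameters defined by moment equations. The second line concerns non-monotone MAR, where the influence function generally has no closed form (Robins et al., 1994; Tsiatis, 2006). Sun and Tchetgen Tchetgen (2018) model the mechanism parametrically. Berrett (2024) obtains efficient estimators when missingness is completely at random or driven by observed covariates. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) estimate the full-data density under general MAR. We know of no earlier determination of slower-than-root-$n$ minimax rates for a mean or treatment effect under general MAR.

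This paper provides such rates. Let $\alpha$ be the smoothness of the treatment and missingness mechanisms, and $\beta$ that of the covariate and outcome densities. Put
$$\sigma=\alpha\wedge\beta,\qquad \tau=\alpha\vee\beta,\qquad s=\alpha+\beta,\qquad \lambda=1-\sigma/\tau .$$
With $d$ as defined below, our estimator converges at rate $n^{-\rho}$, up to logarithms, where
$$\rho=\min_{j\ge0}\rho_j,\qquad \rho_j=\frac{(j+1)s}{2s+d\sum_{i=0}^{j-1}\lambda^i}. \tag{1}$$
The exponents $\rho_0=1/2$ and $\rho_1=2s/(2s+d)$ are familiar from the single-response problem. We locate the boundary at which $\rho_1$ ceases to be attainable, for every pattern family. We show that $\rho_2$ takes over there, and that the later terms in (1) are also necessary. The same construction is efficient when $s>d/2$, a case we include for completeness.

### 1.1 Problem setup

There are periods $0,\dots,T$, and units with $A=1$ are treated after period 0. We observe $n$ independent copies of $\mathcal D=(X,A,R,Y_R)$. Here $X\in[0,1]^p$ with $p\ge1$, and $R$ is the set of periods whose outcome is recorded. It ranges over a known family $\mathcal R$ of at least two distinct sets that together cover all periods.

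Outcomes are either all *continuous*, with values in $[0,1]$, or all *binary*. In both cases $dy$ denotes the uniform probability measure. The target is $\theta=(\theta_1,\dots,\theta_T)$, where
$$\theta_t=\mathbb E[Y_t^{(1)}-Y_t^{(0)}\mid A=1].$$
The dimension in (1) is
$$d=p+\max_{r\ne r'\in\mathcal R}|r\cap r'|\quad\text{(continuous outcomes)},\qquad d=p\quad\text{(binary outcomes)}.$$

**Example 1.1 (Missing baseline).** The outcome-dependent model of TKR has $T=1$ and $\mathcal R=\{\{1\},\{0,1\}\}$. With continuous outcomes, $d=p+1$. Adding the patterns $\{0\}$ and $\emptyset$ lets both outcomes be missing and leaves $d$ unchanged.

**Example 1.2 (Rotating panel).** Each unit is surveyed in two consecutive periods, and its baseline record is sometimes retrieved as well. The patterns are $\{i,i+1\}$ and $\{0,i,i+1\}$ for $0\le i<T$.

## 2 Identification and efficiency bounds

We work under two sets of assumptions.

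**Assumption 2.1 (Identifiability).**

**a. Conditional parallel trends.** $\mathbb E[Y_t^{(0)}-Y_0\mid X,A]$ does not depend on $A$, for $t\geq1$.

**b. Consistency.** $Y_t=Y_t^{(A)}$ for $t\ge1$.

**c. Missing at random.** $\mathbb P(R=r\mid X,A,Y)=\gamma_r(X,A,Y_r)$ for $r\in\mathcal R$.

Let $q$ be the density of $X$, let $f(y\mid x,a)$ be the conditional density of $Y$, and let $\pi(x)=\mathbb P(A=1\mid X=x)$. Fix $\alpha,\beta>0$, $0<\epsilon<1/|\mathcal R|$ and $B>1$.

**Assumption 2.2 (Overlap and smoothness).**

**a. Overlap.** The functions $q$, $f(\cdot\mid\cdot,a)$, $\pi$, $1-\pi$ and $\gamma_r$ are at least $\epsilon$.

**b. Smoothness.** In their continuous arguments, $\pi$ and $\gamma_r$ have Hölder $C^\alpha$ norm at most $B$, while $q$ and $f(\cdot\mid\cdot,a)$ have $C^\beta$ norm at most $B$.

Call this model $\mathcal P$. Throughout, $n$ is large and constants are uniform over $\mathcal P$. The symbol $\lessapprox$ hides a power of $\log n$.

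Give each treatment arm its own copy of the outcome coordinates. From now on $r$ denotes a *label*, meaning a value of $(A,R)$, and $S\subseteq r$ means that the coordinates in $S$ are observed under $r$. A function of $\mathcal D$ is then a family $w=(w_r(x,y_r))_r$. Define
$$[w](x)=\sum_r\int w_r(x,y_r)\,dy_r,\qquad \langle w,w'\rangle=\int[ww']\,dx .$$
Among square-integrable families, let $\mathcal M$ consist of those whose components are the marginals of a single function of $(x,y)$. Let $\mathcal N$ consist of those with $\sum_r w_r\equiv0$.

The density of $\mathcal D$ is a product $fg$. For a label in arm $a$,
$$f_r=q(x)f(y_r\mid x,a),\qquad g_r=\mathbb P(A=a\mid x)\,\gamma_r(x,a,y_r).$$
Call a pair $(\hat f,\hat g)$ *admissible* if $\hat f\in\mathcal M$, $\sum_r\hat g_r\equiv1$, and both take values in $[\epsilon^2,B^2]$. The true pair is admissible.

Finally, put $\chi_t=2y_t-1$, let $\nu_t$ count the patterns in $\mathcal R$ that contain $t$, and set
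$$\delta=\delta_t=(A-\tfrac12)\big\{\chi_t1(t\in R)/\nu_t-\chi_01(0\in R)/\nu_0\big\}\in\mathcal M .$$

**Lemma 2.3 (Identification and stability).** *Let $(\hat f,\hat g)$ be admissible.*

**a.** *We have $\psi:=\mathbb E[A]\,\theta_t=\int[Ag][\delta f]\,dx$.*

**b.** *We have $\|f-\hat f\|_\infty+\|g-\hat g\|_\infty\lesssim\|fg-\hat f\hat g\|_\infty$. In particular, $\theta$ is identified.*

**c.** *The spaces $\mathcal M/\hat f$ and $\mathcal N/\hat g$ are orthogonal complements for $(w,w')=\langle\hat f\hat g\,w,w'\rangle$. As operators on $L_\infty$, their projections $\Pi_{\mathcal M}$ and $\Pi_{\mathcal N}$ are uniformly bounded and Lipschitz in $(\hat f,\hat g)$.*

We name the two relative errors according to their smoothness. If $\beta\ge\alpha$, set
$$u=f/\hat f-1,\qquad v=g/\hat g-1,\qquad \Pi=\Pi_{\mathcal M}.$$
Otherwise exchange $u$ and $v$ and set $\Pi=\Pi_{\mathcal N}$. Thus $u$ always belongs to the smoother factor. With $\Pi^\perp=\mathrm{Id}-\Pi$,
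$$\Pi u=u,\qquad \Pi^\perp v=v,\qquad e:=\frac{fg}{\hat f\hat g}-1=u+v+uv. \tag{2}$$
Define
$$\phi=\Pi_{\mathcal M}\big([A\hat g]\delta/\hat g\big)+\Pi_{\mathcal N}\big([\delta\hat f]A/\hat f\big),\qquad
Qw=\begin{cases}(A/\hat f)[\delta\hat fw]-\phi w,&\beta\ge\alpha,\\ (\delta/\hat g)[A\hat gw]-\phi w,&\beta<\alpha.\end{cases}$$
The two expressions for $Q$ are adjoint to one another under $(\cdot,\cdot)$.

**Proposition 2.4 (Exact expansion and efficiency bound).** *For every admissible pair,*
$$\psi=\int[A\hat g][\delta\hat f]\,dx+(\phi,e)+(Qu,v). \tag{3}$$
*Let $\phi^\star$ be $\phi$ computed at the true pair. Without the Hölder constraints the model is locally nonparametric, and the efficient influence function of $\theta_t$ is*
$$\varphi_t=\{\phi^\star-\mathbb E\phi^\star-\theta_t(A-\mathbb EA)\}/\mathbb EA .$$

**Remark 2.5.** Identification and the orthogonal splitting of scores are classical facts about coarsening at random (Gill et al., 1997). What we need beyond them is control in the supremum norm. By uniqueness of the influence function, in Example 1.1 $\varphi_1$ is the outcome-dependent one in Proposition 2.8 of TKR.

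The efficiency bound understates the difficulty when the nuisance functions are rough. Define
$$\mathfrak R_n=\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E\max_t|\hat\theta_t-\theta_t| .$$
Let $J$ be the smallest minimizer in (1), and put
$$z=\rho d/s,\qquad \Phi(x)=\sum_{i\ge0}(x\lambda^i-1)_+ .$$
The inequality $\rho\le\rho_j$ reads $2\rho+\sum_{i<j}(z\lambda^i-1)\le1$. Consequently
$$\Phi(z)=1-2\rho,\qquad J=\#\{i\geq 0:z\lambda^i>1\},\qquad z\le\frac{2d}{2s+d}<2. \tag{4}$$

**Theorem 2.6 (Minimax lower bounds).**

**a.** *For every pattern family, $\mathfrak R_n\gtrsim n^{-\rho_{J\wedge2}}$.*

**b.** *For the rotating panel with binary outcomes and $T\ge J+1$, $\mathfrak R_n\gtrsim n^{-\rho}$.*

## 3 Estimation and inference

Linear functionals of $e$ can be estimated without bias, so the only difficult term in (3) is $(Qu,v)$. We replace it by a polynomial in $e$ and estimate each factor on a separate fold, as in Koltchinskii and Li (2023). The main task is to choose a polynomial whose variance is small enough.

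Let $\mathcal V_{m,L}$ be the functions that are polynomials of degree at most $L$ in each continuous variable on every dyadic cell of side $2^{-m}$. Each value of a binary coordinate forms its own cell. Set
$$l_0=\Big\lfloor\frac{\log_2n}{4(p+T+1)}\Big\rfloor,\qquad k_0=\lfloor(\sigma\wedge1)l_0/2\rfloor .$$

Use $\lceil n/\log n\rceil$ observations to form the level-$l_0$ histogram of $\mathcal D$. Let $(\hat f,\hat g)$ be an admissible pair in $\mathcal V_{l_0,0}$ whose product is closest to it in the supremum norm. By Bernstein's inequality, the histogram is within $n^{-1/4}$ of its mean with probability $1-O(1/n)$. The cell averages of $f$ and $g$ are admissible, with error $O(2^{-2k_0})$. Lemma 2.3b therefore gives, with probability $1-O(1/n)$,
$$\|u\|_\infty,\ \|v\|_\infty,\ \|e\|_\infty\le2^{-k_0}. \tag{5}$$

### 3.1 Approximating the second-order term

If $s\le d/2$, put $z_*=z$, which is at least 1 by (4). Otherwise fix $z_*$ with $\max\{1/2,d/(2s)\}<z_*<1$. Let $l=\lceil z_*\log_2n/d\rceil$, and fix an integer constant $I\ge2sl/k_0$. Put $L=\lceil\tau\rceil+1$ and $L'=(I+1)L+1$.

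For $m\ge l_0$, let $K_m$ and $K'_m$ be the orthogonal projections onto $\mathcal V_{m,L}$ and $\mathcal V_{m,L'}$. Decompose $e=\sum_{m\ge l_0}e_m$, and attach an integer $b_m$ to each piece:
$$e_{l_0}=K'_{l_0}e,\quad b_{l_0}=k_0;\qquad e_m=(K'_m-K'_{m-1})e,\quad b_m=\lfloor\sigma m\rfloor\quad(m>l_0).$$
Then $\|e_m\|_\infty\lesssim2^{-b_m}$ and $b_m\ge k_0$.

By (2), $e=(\mathrm{Id}+u\Pi^\perp)(u+v)$. On (5), inverting this operator gives
$$u+v=\sum_{i\ge0}\sum_{m\ge l_0}\Lambda_{i,m}(u,\dots,u),\qquad
\Lambda_{i,m}(w_1,\dots,w_i)=(-w_1\Pi^\perp)\cdots(-w_i\Pi^\perp)e_m. \tag{6}$$

We use (6) to define approximations $U_k$ of $u$ with error about $2^{-k}$. Start from $U_k=0$ for $k\le k_0$, and write $\Delta_k=U_k-U_{k-1}$. For an $i$-linear map $\Lambda$, define
$$\Lambda\{k\}=\sum_{k_1,\dots,k_i\ge1,\ k_1+\dots+k_i\le k}\Lambda(\Delta_{k_1},\dots,\Delta_{k_i}),$$
with $\Lambda\{k\}=\Lambda$ if $i=0$. For $k>k_0$, put $l(k)=l_0\vee\lceil k/\tau\rceil$ and
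$$U_k=K_{l(k)}\Pi\sum_{i=0}^I\sum_{m=l_0}^{l(k)}\Lambda_{i,m}\{k-b_m\}. \tag{7}$$
The right side involves only $U_{k'}$ with $k'\le k-k_0$, so the recursion is well defined. Finally set
$$\Gamma_{i,m}(w_0,\dots,w_i)=\big(QK_lw_0,\ \Pi^\perp\Lambda_{i,m}(w_1,\dots,w_i)\big),\qquad
\Psi_k=\sum_{i=0}^I\sum_{m=l_0}^{l(k)}\Gamma_{i,m}\{k-b_m\}. \tag{8}$$

Unwinding the recursion writes $\Psi_k$ as a signed sum of *monomials*. Each is a known multilinear form evaluated at some of the $e_m$, which we call its *leaves*. The *height* of a leaf $e_m$ is $\bar m=m1(m>l_0)$.

**Lemma 3.1 (Polynomial approximation).** *There are constants $C_1,C_2$ such that, on (5) and for $sl\le k\le2sl$, the following hold.*

**a.** $|\Psi_k-(Qu,v)|\lesssim2^{-sl}+(\log n)^{C_1}2^{-k}$.

**b.** *There are $\lessapprox1$ monomials, each with at least two and at most $C_2$ leaves. Those with two leaves sum to*
$$(QK_l\Pi K'_le,\ \Pi^\perp K'_le). \tag{9}$$

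**c.** *Every nonempty set $E$ of leaves of a monomial satisfies*
$$\sigma\sum_E\bar m+(\tau-\sigma)\min_E\bar m\le k+C_2. \tag{10}$$

**Remark 3.2.** The sum $\Lambda\{k\}$ is the sparse tensor product of Smolyak (1963). Truncating jointly over resolution levels is also central to Kerkyacharian and Picard (1996) and Robins et al. (2008, 2017). The additional step here is to project back to level $l(k)$ at every stage of the recursion. This exploits the smoother factor repeatedly and produces the term $\tau-\sigma$ in (10).

### 3.2 Inference

Take $k=\lceil sl+C_1\log_2\log n\rceil$. Split the observations not used for the pilot into $\lceil C_2\rceil$ folds of nearly equal size. A fold with empirical measure $\mathbb P_n^{[j]}$ gives an unbiased estimate $\hat e_{\le m}\in\mathcal V_{m,L'}$ of $K'_me$, defined by
$$(w,\hat e_{\le m})=\mathbb P_n^{[j]}w-(w,1),\qquad w\in\mathcal V_{m,L'}.$$
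Differences of consecutive levels give unbiased estimates $\hat e_m$.

Let $\hat\Psi$ be the sum of (9) and the monomials with three or more leaves, with the leaves of each term estimated on distinct folds. With $\mathbb P'_n$ the empirical measure of all folds together, define
$$\hat\psi=\int[A\hat g][\delta\hat f]\,dx+\mathbb P'_n\phi-(\phi,1)+\hat\Psi .$$
Let $\hat\theta_t$ be $\hat\psi/\bar A$ clipped to $[-2,2]$, where $\bar A$ is the sample fraction treated. Set $\hat\theta_t=0$ if $\bar A=0$.

**Theorem 3.3 (Convergence rate and efficiency).** *Under Assumptions 2.1 and 2.2, for every pattern family and all $\alpha,\beta>0$,*
$$\sup_{\mathcal P}\mathbb E\max_t|\hat\theta_t-\theta_t|\lessapprox n^{-\rho}.$$
*No logarithmic factor is needed if $\lambda<1/2+s/d$. If $s>d/2$, then uniformly over $\mathcal P$,*
$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\varphi(\mathcal D_i)+o_P(1),$$
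*so $\hat\theta$ is asymptotically normal and attains the efficiency bound.*

If $\lambda<1/2+s/d$, then (4) gives $z\lambda<1$ and $J\le1$. If $3\lambda^2\le1+\lambda+2s/d$, then $\rho\le\rho_2$ gives $z\lambda^2\le1$ and $J\le2$. Also, $\rho_2<\rho_1$ exactly when $\lambda>1/2+s/d$. Theorems 2.6 and 3.3 therefore yield the following.

**Corollary 3.4 (Minimax rates).**

| Smoothness | Pattern family | Order of $\mathfrak R_n$ |
|---|---|---|
| $s\ge d/2$ | any | $n^{-1/2}$ |
| $s<d/2$ and $\lambda<\frac12+\frac sd$ | any | $n^{-2s/(2s+d)}$ |
| $\lambda\ge\frac12+\frac sd$ and $3\lambda^2\le1+\lambda+\frac{2s}d$ | any | $n^{-3s/(2s+d+\lambda d)}$, up to logarithms |
| any $\alpha,\beta>0$ | binary rotating panel, $T\ge J+1$ | $n^{-\rho}$, up to logarithms |

*The first three rows include all cases with $1/4\le\alpha/\beta\le4$. For every pattern family and $s<d/2$, the minimax exponent is $2s/(2s+d)$ if and only if $\lambda\le1/2+s/d$.*

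**Remark 3.5.** Consider the model of TKR with continuous outcomes. For $p=7$ and $\alpha=\beta=1$, the product of regression rates is $n^{-1/5}$, whereas the minimax rate is $n^{-1/3}$. For $p=19$, $\alpha=1/2$ and $\beta=2$, the minimax exponent is $3/16$, below the classical value $1/5$. For fixed $s<d/2$, (4) shows that $J\to\infty$ as $\lambda\to1$. Thus no finite number of terms in (1) suffices for all pattern families.

## 4 Conclusions

We have replaced the remainder condition of TKR by an explicit risk bound that holds at every smoothness level and for arbitrary MAR patterns. Its exponent is sharp for every pattern family when $J\le2$. For every $(\alpha,\beta,d)$, it cannot be improved as a statement about all pattern families.

When $J\ge3$, our bounds leave a gap for other individual families, including the two-period ones. We have not determined the logarithmic factors outside the first two regimes. Unlike the theorem of TKR, ours uses Hölder conditions with known indices and bounded outcomes. It also does not address their outcome-independent assumption, which defines a different model. The estimator is a theoretical construction, and we have not examined its finite-sample behavior.

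# Appendix

## A Proof of main statements

### A.1 Proof of Lemma 2.3

We have $[Ag]=\pi$ and $[\delta f]=q\{\mu(\cdot,1)-\mu(\cdot,0)\}$, where $\mu(x,a)=\mathbb E[Y_t-Y_0\mid x,a]$. Part a follows from parallel trends and consistency.

For the other parts we use the decomposition of Hoeffding (1948), whose relevance to incomplete data is developed by Berrett (2024). Let $E_i$ integrate out outcome coordinate $i$. Put
$$H_S=\prod_{i\in S}(\mathrm{Id}-E_i)\prod_{i\notin S}E_i,$$
and let $\nu_S$ count the labels $r\supseteq S$.

A family $w$ lies in $\mathcal M$ exactly when, for each $S$, the functions $H_Sw_r$ with $r\supseteq S$ coincide. It lies in $\mathcal N$ exactly when they sum to zero. The two spaces are therefore orthogonal complements, also at each fixed $x$, with unweighted projections
$$(P_{\mathcal M}w)_r=\sum_{S\subseteq r}\frac1{\nu_S}\sum_{r'\supseteq S}H_Sw_{r'},\qquad P_{\mathcal N}=\mathrm{Id}-P_{\mathcal M}. \tag{11}$$
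Call $S$ *shared* if $\nu_S\ge2$. Only shared sets contribute to $P_{\mathcal N}$. For these, $(x,y_S)$ has at most $d$ continuous coordinates.

Let $\omega$ lie between two positive constants. By weighted projection, there is a unique $F=\mathsf S_\omega w\in\mathcal N$ with $\omega F-w\in\mathcal M$. We claim that
$$\|\mathsf S_\omega w\|_\infty\lesssim\|w\|_\infty. \tag{12}$$

Write $F^S=(H_SF_r)_r\in\mathcal N$. For a set $D$ of outcome coordinates, let $|F|_D(x,y_D)$ be the $L_2$ norm over labels and the other outcome coordinates. We show by induction on $|D|$ that $|F^S|_D\lesssim\|w\|_\infty$ almost everywhere, for every $S$.

If $S\not\supseteq D$, then $|F^S|_D=|F^S|_{D\cap S}$ and the induction hypothesis applies. This case is empty when $D=\emptyset$. Now put $F'=\sum_{S\supseteq D}F^S$. Its components vanish unless $r\supseteq D$, so its product with any bounded function of $(x,y_D)$ lies in $\mathcal N$. Testing $\omega F-w$ against these products gives
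$$|F'|_D^2\lesssim\big(|w|_D+|F-F'|_D\big)|F'|_D .$$
Hence $|F'|_D\lesssim\|w\|_\infty$. The terms $F^S$ with $S\supseteq D$ are orthogonal in the coordinates outside $D$, so each obeys the same bound. Taking $D$ to contain all coordinates proves (12).

Since $fg-\hat f\hat g=\hat g(f-\hat f)+f(g-\hat g)$, we have
$$g-\hat g=\mathsf S_{f/\hat g}\{(fg-\hat f\hat g)/\hat g\},$$
and part b follows. Part c follows from (12), the formula
$$\Pi_{\mathcal N}w=\hat g^{-1}\,\mathsf S_{\hat f/\hat g}\,P_{\mathcal N}(\hat fw), \tag{13}$$
and the identity $\mathsf S_\omega-\mathsf S_{\omega'}=\mathsf S_\omega(\omega'-\omega)\mathsf S_{\omega'}$. ∎

### A.2 Proof of Proposition 2.4

Expand the bilinear expression in Lemma 2.3a around $(\hat f,\hat g)$. Its linear part is $(\phi,u+v)=(\phi,e)-(\phi u,v)$. Its bilinear part is $(Qu+\phi u,v)$. This proves (3).

Next, consider a uniformly small perturbation $(f',g')$ of the true pair, with $f'-f\in\mathcal M$, $g'-g\in\mathcal N$ and $\langle f',g'\rangle=1$. It arises from a law satisfying Assumption 2.1, as follows.

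- Add the common Hoeffding components of $f'-f$ to $q(x)f(y^0\mid x,0)f(y^1\mid x,1)$, where $y^0,y^1$ are the two copies of the outcomes. Read the new covariate and outcome densities off the result.
- Let $\pi'$ be the sum of $g'_r$ over treated labels. It is free of $y^0$, and $1-\pi'$ is free of $y^1$, so it depends only on $x$. Dividing $g'$ by $\pi'$ or $1-\pi'$ gives the missingness mechanism.
- For treated units, set $Y_t^{(0)}=Y_0+\mathbb E[Y_t-Y_0\mid X,A=0]$.

The first two operations are continuous in Hölder norms.

Now compute the projections at the true pair. For bounded mean-zero $w$, the path $\{f(1+\varepsilon\Pi_{\mathcal M}w),\,g(1+\varepsilon\Pi_{\mathcal N}w)\}$ has total mass one and score $w$. The tangent space is therefore the whole of $L_2^0$. By (3), the derivative of $\psi$ along the path is $\mathbb E[\phi^\star w]$. The quotient rule gives $\varphi_t$. ∎

### A.3 Proof of Theorem 2.6

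The bound $n^{-1/2}$ follows by comparing the two treated-arm densities $1\pm cn^{-1/2}\chi_1$, with everything else uniform. We now fix $1\le j\le J$. We prove $\mathfrak R_n\gtrsim n^{-\rho_j}$ for every family if $j\le2$, and for the binary rotating panel if $j\le T-1$.

We compare mixtures of random bumps, following Birgé and Massart (1995) and Robins et al. (2009). Here the bumps live at $j$ nested scales, and their signs are linked by a parity constraint.

**Step 1: the priors.** Take $\hat f\equiv1$ and $\hat g\equiv1/(2|\mathcal R|)$, so that the projections are those in (11). With continuous outcomes, choose distinct treated labels $r,r'$ whose intersection $S$ is largest. With binary outcomes, choose any two distinct treated labels and set $S=\emptyset$. In both cases $Z=(X,Y_S)$ ranges over $[0,1]^d$.

Choose dyadic mesh sizes and amplitudes
$$h_j=h_{j-1}=h\asymp n^{-\rho_j/s},\qquad h_i\asymp h^{\lambda^{j-1-i}}\quad(i<j),$$
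$$\varepsilon_0=c_0h_0^\tau,\qquad \varepsilon_i=c_0h_i^\sigma\quad(1\le i\le j),$$
where $c_0$ is a small constant. Put $\bar\varepsilon=\prod_{i=0}^j\varepsilon_i$. Then
$$\varepsilon_0\cdots\varepsilon_i\lesssim c_0h_i^\tau,\qquad
\bar\varepsilon\asymp c_0^{j+1}n^{-\rho_j},\qquad
nh_0^d\lesssim1,\qquad
n^{j+1}h^{2s}\prod_{i<j}h_i^d\asymp1. \tag{14}$$
The first two relations use $\tau\lambda=\tau-\sigma$. The third uses $\rho_j\ge\rho$ and $z\lambda^{j-1}>1$. The last is the definition of $\rho_j$.

Let $\zeta$ be smooth, compactly supported in $(0,1)$ and odd about $1/2$. Require $0\le\zeta\le1$ on the left half, and $|\zeta|=1$ outside a set of length $1/(4dj)$. The *bump* of a cell in $[0,1]^d$ is the $d$-fold tensor product of $\zeta$, rescaled to that cell.

Let $\xi_i(Z)$ be $\varepsilon_i$ times a signed sum of the bumps of the grid of mesh $h_i$. For $i<j$, all signs are independent and uniform. The sign of $\xi_j$ on a finest cell is the product of three things: the $j$ random signs of the cells containing it, a deterministic sign, and a global sign $\pm$ that indexes the two priors. Each coarser bump has constant sign on a finest cell. We can therefore choose the deterministic signs so that
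$$\pm\,\xi_0\cdots\xi_j\ge0,\qquad \Big|\int\xi_0\cdots\xi_j\Big|\ge\bar\varepsilon/2. \tag{15}$$

The observed density is $\hat g(1+e)$, where
$$e=u_0+v_0,\qquad u_0=\xi_0\mathbf e_0,\qquad v_0=\sum_{i=1}^j\xi_i\mathbf e_i .$$
The directions $\mathbf e_i$ are specified in Steps 4 and 5. In every case they have the following properties:

- They are free of $x$, bounded by 1, and zero at labels that do not contain $S$.
- $\Pi u_0=u_0$ and $\Pi^\perp v_0=v_0$.
- Summed over labels, $e$ integrates to zero over every finest cell of $Z$.
- $[Ae]=[(1-A)e]$, so that $\pi\equiv1/2$.

**Step 2: the mixtures are close.** Condition on which observations reveal $Z$ and on their finest cells. The law of this information does not depend on the signs. Given it, both mixtures factor over the coarsest cells.

In a coarsest cell holding $N$ observations, the two likelihood ratios are the prior means of $\prod\{1+e(\mathcal D)\}$, the product being over those observations. Both are at least $2^{-N}$. Expand the product into $(j+2)^N$ terms.

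A term distinguishes the priors only if it has an odd number of factors $\xi_j$. There is then a nested chain of cells, one from each of the grids $0,\dots,j-1$, each containing an odd number of these factors. Unless the term has mean zero, the cell from grid $i$ must also contain a factor $\xi_i$.

Such a term is therefore at most $\bar\varepsilon$ in absolute value. It also requires $j+1$ distinct observations, indexed $0,\dots,j$, such that observations $i$ and $j$ share a cell of grid $i$ for every $i<j$. The conditional squared Hellinger distance in the coarsest cell is zero if no such tuple exists, and is at most $C^N\bar\varepsilon^2$ otherwise.

A given tuple has this property with probability at most $\prod_{i<j}h_i^d$. Given that it does,
$$\mathbb E\,C^N\le C^{j+1}(1+Ch_0^d)^n\lesssim1 .$$
By subadditivity and (14), the squared Hellinger distance between the mixtures is
$$\lesssim\bar\varepsilon^{\,2}n^{j+1}\prod_{i<j}h_i^d\lesssim c_0^{2j+2}.$$

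By Le Cam's testing argument, two things remain to be shown. The laws must lie in $\mathcal P$. Some $\theta_t$ must have opposite signs under the two priors, with $|\theta_t|\gtrsim\bar\varepsilon$.

**Step 3: factoring the density.** Consider the norm
$$\|w\|_h=\sum_{|\mathbf k|\le\lceil\tau\rceil}h^{|\mathbf k|}\|\partial^{\mathbf k}w\|_\infty/\mathbf k!.$$
It is submultiplicative, and the projections (11) are bounded for it uniformly in $h$. Moreover, $\|w\|_{C^b}\lesssim h^{-b}\|w\|_h$ for $b\le\tau$. By contraction, the equation
$$w=(u_0-\Pi w)(v_0-\Pi^\perp w) \tag{16}$$
has a unique small solution, and $\|w\|_h\lesssim\varepsilon_0\varepsilon_1$.

Then $u=u_0-\Pi w$ and $v=v_0-\Pi^\perp w$ satisfy (2) exactly. By the construction in Section A.2, the law lies in $\mathcal P$ for small $c_0$, provided that
$$\|u\|_{C^\tau}+\|v\|_{C^\sigma}\lesssim c_0. \tag{17}$$
Furthermore, $f=1+P_{\mathcal M}(e-w)$. Each $\xi_i$ integrates to zero in $x$, and $\langle\delta,1\rangle=0$. Since $\pi\equiv1/2$ and $\delta\in\mathcal M$,
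$$\theta_t=\langle\delta_t,f\rangle=-\langle\delta_t,w\rangle. \tag{18}$$

**Step 4: any pattern family, $j\le2$.** Here $\varepsilon_0\varepsilon_1\lesssim c_0h^\tau$, so (17) holds. After exchanging $r$ and $r'$ if necessary, pick $t\in r\setminus r'$, and use the target $\theta_{t\vee1}$.

Let $1_r$ indicate the label $r$, and let $\mathbf 1_S$ indicate the labels containing $S$. Put
$$\mathbf m=\chi_t\mathbf 1_{S\cup\{t\}},\qquad \iota=1_r-1_{r'},\qquad \nu=\nu_{S\cup\{t\}},\qquad \mathbf n=\chi_t1_r-\mathbf m/\nu .$$
Then $\xi_i\mathbf m$ and $\xi_i\mathbf 1_S$ lie in $\mathcal M$, and $\mathbf m\iota=\chi_t1_r$.

With continuous outcomes, maximality of $S$ gives $\nu=1$ and $\mathbf n=0$. With binary outcomes, $\chi_t^2=1$. In either case, any function of $Z$ times $\iota$, $\mathbf n$ or $\mathbf m\mathbf n$ lies in $\mathcal N$ and is orthogonal to $\delta$. Also,
$$\langle\delta,F(Z)\chi_t1_r\rangle=c_1\int F\quad\text{for a constant }c_1\ne0 .$$

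For $j=1$, take $(\mathbf e_0,\mathbf e_1)=(\mathbf m,\iota)$ if $\beta\ge\alpha$, and $(\iota,\mathbf m)$ otherwise. Then $w=\xi_0\xi_1\chi_t1_r+o(\bar\varepsilon)$ uniformly. The separation follows from (15) and (18).

For $j=2$, (4) gives $\lambda>1/2$, so $\varepsilon_0=o(\varepsilon_1)$. Equation (16) then yields
$$w=u_0v_0-v_0\Pi(u_0v_0)+o(\bar\varepsilon).$$
For $i=1,2$, integrating $\xi_0\xi_i$ in any one coordinate of $Z$ gains a factor $h/h_0\asymp h^{\sigma/\tau}$, because $\zeta$ has mean zero. By the tensor structure, integrating in all coordinates gains $h^{d\sigma/\tau}$. This is $o(h^\sigma)$, since $\tau<s<d/2$. Hence
$$\langle\delta,u_0v_0\rangle=o(\bar\varepsilon),\qquad
P_{\mathcal M}(\xi_0\xi_i\chi_t1_r)=\xi_0\xi_i\mathbf m/\nu+o(\varepsilon_0\varepsilon_1).$$

If $\beta>\alpha$, take $(\mathbf e_0,\mathbf e_1,\mathbf e_2)=(\mathbf m,\iota,\iota)$. Then
$$v_0\Pi(u_0v_0)=\nu^{-1}\xi_0(\xi_1+\xi_2)^2\chi_t1_r+o(\bar\varepsilon).$$
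Reflection within the coarsest cells gives $\int\xi_0\xi_1^2=\int\xi_0\xi_2^2=0$.

If $\beta<\alpha$, take $(\mathbf e_0,\mathbf e_1,\mathbf e_2)=(\iota,\mathbf 1_S,\mathbf m)$. Then
$$v_0\Pi(u_0v_0)=\xi_0\xi_1\xi_2\chi_t1_r+\xi_0\big(\xi_1^2\iota+\xi_1\xi_2\mathbf n+\xi_2^2\mathbf m\mathbf n\big)+o(\bar\varepsilon),$$
and the middle term is orthogonal to $\delta$.

In both cases the target is a nonzero constant times $\int\xi_0\xi_1\xi_2$, plus $o(\bar\varepsilon)$. This proves part a.

**Step 5: the binary rotating panel.** In the treated arm, write $r_i=\{0,i,i+1\}$ and $r_i'=\{i,i+1\}$. For $1\le i\le T-1$, the set $\{0,i\}$ lies only in $r_{i-1}$ and $r_i$. The set $\{i,i+1\}$ lies only in $r_i$ and $r_i'$.

Let $\eta=1$ if $\beta\ge\alpha$, and $\eta=-1$ otherwise. Define
$$\mathbf u_i=\chi_0\chi_i(1_{r_i}+\eta1_{r_{i-1}}),\qquad \mathbf e_0=\mathbf u_1,\qquad
\mathbf e_i=\chi_i\chi_{i+1}(1_{r_i}-\eta1_{r'_i})\quad(1\le i<j),$$
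$$\mathbf e_j=\begin{cases}\chi_j(1_{r_j}-1_{r'_j}),&\eta=1,\\ \chi_0\chi_j\chi_{j+1}1_{r_j},&\eta=-1.\end{cases}$$
By (11), $\mathbf u_i$ lies in the range of $\Pi$, and $\mathbf e_i$ lies in the range of $\Pi^\perp$ for $i\ge1$. Also,
$$\Pi(\mathbf u_i\mathbf e_i)=\tfrac\eta2\mathbf u_{i+1}\quad(1\le i<j),\qquad \mathbf u_i\mathbf e_{i'}=0\quad(i'>i). \tag{19}$$

At fixed $x$, (16) is a finite-dimensional equation. Its solution is analytic in $\xi=(\xi_0,\dots,\xi_j)$ near zero. We claim:

> If $\xi_i=0$, then $w$ does not depend on $\xi_{i+1},\dots,\xi_j$, and $[\delta w]=0$.

For $i=0$ the solution is $w=0$. For $i\ge1$, let $\mathcal W_i$ be the span of $1_{r_i}$, of $\chi_0\chi_i1_{r_i}$, and of all products of an even number of observed $\chi$'s on each of the labels $r_{i'},r'_{i'}$ with $i'<i$. This space is closed under multiplication. By (11) and the incidences above, both projections map $\{w\in\mathcal W_i:[w]=0\}$ into $\mathcal W_i$.

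First set $\xi_i=\dots=\xi_j=0$. The right side of (16) always has $[\,\cdot\,]=0$, by orthogonality at fixed $x$. The iterates of (16) started at zero therefore stay in $\mathcal W_i$, and $w,u\in\mathcal W_i$. Thus $u\mathbf e_{i'}=0$ for $i'>i$, so the same $w$ solves (16) for all small $\xi_{i+1},\dots,\xi_j$. Finally, $\delta$ is odd in the $\chi$'s, so $[\delta w]=0$. This proves the claim.

Telescope $u$ by switching on $\xi_0,\dots,\xi_j$ in order. By the claim, the $i$th difference vanishes whenever one of $\xi_0,\dots,\xi_i$ does. Therefore
$$u=\sum_{i=0}^j\xi_0\cdots\xi_i\,F_i(\xi_0,\dots,\xi_i)$$
with analytic $F_i$. By (14), the $i$th term has $\|\cdot\|_{h_i}$ norm $O(c_0h_i^\tau)$, so $\|u\|_{C^\tau}\lesssim c_0$. The function $v$ is analytic in $\xi$ and vanishes at zero, and each $\xi_i$ has $C^\sigma$ norm $O(c_0)$. Hence (17) holds.

Take the target $\theta_{j+1}$. The claim also gives
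$$[\delta w]=\xi_0\cdots\xi_j\{c_2+O(|\xi|)\}.$$
The part of $w$ that is linear in $\xi_0$ is $\sum_{i\ge0}v_0(-\Pi v_0)^iu_0$, where $v_0$ acts by multiplication. By (19), only the increasing ordering contributes to the coefficient of $\xi_0\cdots\xi_j$. That coefficient is $(-\eta/2)^{j-1}\mathbf u_j\mathbf e_j$.

The product $\mathbf u_j\mathbf e_j$ equals $\chi_01_{r_j}$ if $\eta=1$, and $\chi_{j+1}1_{r_j}$ if $\eta=-1$. Neither is orthogonal to $\delta_{j+1}$, so $c_2\ne0$. Now (15) and (18) give the separation, and taking $j=J$ proves part b. ∎

### A.4 Proof of Lemma 3.1

The pilot is constant on cells of level $l_0$. For $m\ge l_0$, the projection onto any $\mathcal V_{m,L''}$ is therefore self-adjoint for $(\cdot,\cdot)$ and preserves $\mathcal N/\hat g$. It follows that it commutes with $\Pi$. In particular $\phi\in\mathcal V_{l_0,1}$, and $Q$ and $Q^*$ raise degrees by at most one.

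These projections are uniformly bounded on $L_\infty$. On each pilot cell, $u$ has bounded $C^\tau$ norm, while $v$ and $e$ have bounded $C^\sigma$ norm.

**Part a.** We prove by induction that $\|u-U_k\|_\infty\lessapprox2^{-k}$ for $0\le k\le2sl$. For $k\le k_0$ this is (5). Each round of the induction advances $k$ by $k_0$. There are at most $I$ rounds, so the power of $\log n$ stays bounded.

Suppose the bound holds up to $k'\ge0$. Then $\|\Delta_{k''}\|_\infty\lessapprox2^{-k''}$ for $k''\le k'$. For an $i$-linear map $\Lambda$, telescoping gives
$$\Lambda(u,\dots,u)-\Lambda\{k'\}=\sum_{j=1}^i\ \sum_{k_1+\dots+k_{j-1}\le k'}\Lambda\big(\Delta_{k_1},\dots,\Delta_{k_{j-1}},\,u-U_{k'-k_1-\dots-k_{j-1}},\,u,\dots,u\big).$$
Its norm is $\lessapprox\|\Lambda\|2^{-k'}$. For $k'<0$, the difference is at most $\|\Lambda\|$.

Since $\|\Lambda_{i,m}\|\lesssim2^{-b_m}$, replacing each term of (6) with $i\le I$ by $\Lambda_{i,m}\{k-b_m\}$ causes a total error
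$$\lessapprox\sum_{m\ge l_0}\min(2^{-k},2^{-b_m})\lessapprox2^{-k}.$$
The terms with $i>I$ sum to $O(2^{-Ik_0})=O(2^{-k})$. Also, $\|u-K_{l(k)}u\|_\infty\lesssim2^{-k}$.

It remains to check that $K_{l(k)}\Pi$ annihilates the replaced terms with $m>l(k)$. Pair such a term with an element of $\mathcal V_{l(k),L}$, and move all operators off $e_m$. Each $\Delta_{k_j}$ lies in $\mathcal V_{l(k),L}$, so the result pairs $e_m$ with an element of $\mathcal V_{l(k),L'}$. This pairing is zero, which completes the induction.

The same argument applied to (8) gives $|\Psi_k-(QK_lu,v)|\lessapprox2^{-k}$. Finally, choose $\tilde v\in\mathcal V_{l,L-1}$ within $O(2^{-\sigma l})$ of $v$. Then $Q^*\tilde v\in\mathcal V_{l,L}$, and
$$|(Q(u-K_lu),v)|=|(u-K_lu,\,Q^*(v-\tilde v))|\lesssim2^{-sl}.$$

**Part b.** The recursion has bounded depth. Each stage sums $\lessapprox1$ terms, each with a bounded number of factors. This gives the counts.

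The one-leaf part of $U_{k'}$ is $K_{l(k')}\Pi e$ for $k'>k_0$. The two-leaf monomials come from inserting these parts in the terms of (8) with $i=0$. Terms with $m>l$ vanish by orthogonality. For $m\le l$ we have $k-b_m\ge\tau l>k_0$, so $K_lK_{l(k-b_m)}=K_l$. Summing over $m\le l$ gives (9).

**Part c.** We induct over the recursion, for monomials of both (7) and (8). Each has its own leaf $e_m$, with $m\le l(k)$. Its other leaves belong to monomials of $\Delta_{k_1},\Delta_{k_2},\dots$, where $\sum_jk_j\le k-b_m$.

If $E$ consists only of the own leaf, the left side of (10) is $\tau\bar m\le k+\tau$. Otherwise, add the inequalities for the submonomials that meet $E$. If the own leaf belongs to $E$, also add $\sigma\bar m\le b_m+1$. Since $\tau\ge\sigma$, this gives (10). The constant stays bounded because the depth and the number of factors do. ∎

### A.5 Proof of Theorem 3.3

Condition on a pilot satisfying (5). The complementary event contributes $O(1/n)$ to the risk, because of clipping. Independence of the folds gives $\mathbb E\hat\Psi=\Psi_k$. By (3) and Lemma 3.1a,
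$$|\mathbb E\hat\psi-\psi|\lesssim2^{-sl}\le n^{-sz_*/d}. \tag{20}$$

**Step 1: two norms.** A label may have more than $d$ continuous coordinates, so pointwise variance bounds are too crude. All random functions below take values in finite-dimensional spaces. For such a function, define
$$\|w\|_{\rm s}^2=\sup_{r,x,y_r}\mathbb E\,w_r(x,y_r)^2,\qquad
\|w\|_{\rm w}^2=\sup\,\mathbb E\Big\{\int w_r(x,y_S,y')a(y')\,dy'\Big\}^2 .$$
The second supremum runs over labels $r$, shared sets $S\subseteq r$, points $(x,y_S)$, and nonrandom functions $a$ of $y'=y_{r\setminus S}$ with $\|a\|_2\le1$. These norms have five properties.

1. We have $\|w\|_{\rm w}\le\|w\|_{\rm s}$. For independent $w,w'$, conditioning on $w'$ gives
$$\|ww'\|_{\rm s}\le\|w\|_{\rm s}\|w'\|_{\rm s},\qquad \|ww'\|_{\rm w}\le\|w\|_{\rm w}\|w'\|_{\rm s}.$$

2. A nonrandom operator that is bounded on $L_\infty$ is bounded for $\|\cdot\|_{\rm s}$. Indeed, $\|w\|_{\rm s}$ is the supremum of $\|\mathbb E[Gw]\|_\infty$ over scalar random variables with $\mathbb EG^2\le1$.

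3. We have $\|\Pi_{\mathcal N}w\|_{\rm s}+\|[w]\|_{\rm s}\lesssim\|w\|_{\rm w}$. This follows from (13) and property 2, because $P_{\mathcal N}$ and $[\,\cdot\,]$ are finite combinations of marginals on shared sets.

4. The operators $\Pi_{\mathcal M},\Pi_{\mathcal N},Q,Q^*$ and $K_m$ are uniformly bounded for both norms. For the first four, use properties 1–3. For $K_m$, use its tensor structure: its kernel in $(x,y_S)$ has bounded absolute integral, and its factor in $y'$ is an $L_2$ contraction.

5. We have $\|\hat e_m\|_{\rm w}^2+\|\hat e_{\le m}\|_{\rm w}^2\lesssim V(m)$, where $V(m)=\max\{2^{-2k_0},2^{md}/n\}$. The means are $O(2^{-k_0})$. The centered integral defining $\|\cdot\|_{\rm w}$ is a sample average with variance $O(2^{md}/n)$, because the kernel in $(x,y_S)$ has squared $L_2$ norm $O(2^{md})$.

**Step 2: variance of a monomial.** Every product in (6)–(8) has the form $(\Pi_{\mathcal M}w)(\Pi_{\mathcal N}w')$, where $w$ and $w'$ have disjoint sets of leaves. By properties 1–4, the weak norm of every subexpression is at most a constant times the product of the weak norms of its leaves.

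Fix one leaf $\hat e_m$. By taking adjoints, write the estimated monomial as $(W,\hat e_m)$. We claim that $\|W\|_{\rm s}$ is at most a constant times the product of the weak norms of the other leaves.

The outermost pairing has the form $(\mathsf T\Pi_{\mathcal M}w,\Pi_{\mathcal N}w')$, where $\mathsf T$ is $QK_l$ or its adjoint. The first weight is therefore $\Pi_{\mathcal N}\mathsf T\Pi_{\mathcal M}w$ or $\Pi_{\mathcal M}\mathsf T^*\Pi_{\mathcal N}w'$. Its strong norm is $\lesssim\|w\|_{\rm w}$ or $\lesssim\|w'\|_{\rm w}$, respectively.

Passing a weight $W$ through a product turns it into $\Pi_{\mathcal M}(W\Pi_{\mathcal N}w')$ or $\Pi_{\mathcal N}(W\Pi_{\mathcal M}w)$, with independent factors. The strong norms of these are $\lesssim\|W\|_{\rm s}\|w'\|_{\rm w}$ and $\lesssim\|W\|_{\rm s}\|w\|_{\rm w}$. Passing it through a projection costs a constant. This proves the claim.

Since $W$ is independent of $\hat e_m$,
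$$\mathbb E(W,\hat e_m-e_m)^2\lesssim\|W\|_{\rm s}^2/n .$$
Order the levels of the leaves as $m_1\ge\dots\ge m_N$, and replace the leaves by their means in that order. A leaf already replaced has squared norm $O(2^{-2k_0})$, and $2^{-2k_0}\le V(m)$ for every $m$. Summing the $N$ differences gives
$$\operatorname{Var}(\text{estimated monomial})\lesssim\frac1n\prod_{i=2}^NV(m_i). \tag{21}$$
Likewise, the estimate of (9) has variance $O(V(l)/n)$.

**Step 3: the largest product.** Put $\kappa=\sigma/\tau$ and $x_i=\bar m_i\,sz_*/(k+C_2)$. Applying (10) to the $i$ highest leaves gives
$$x_1\ge\dots\ge x_N\ge0,\qquad x_i+\kappa\sum_{j<i}x_j\le(1+\kappa)z_*. \tag{22}$$
Since $k=sz_*\log_2n/d+O(\log\log n)$, there is a constant $c>0$ with
$$V(m_i)\lessapprox n^{\max(x_i-1,\,-c)}.$$
We claim that
$$\sum_{i\ge2}(x_i-1)_+\le\Phi(z_*). \tag{23}$$

By (22), $x_2\le z_*$. The claim is trivial if $x_2\le1$, so suppose that $1<x_2\le z_*$. Put $z'=(1+\kappa)z_*-2\kappa x_2$. By (22), the sums $S_j=x_3+\dots+x_{j+2}$ satisfy $S_j\le z'+\lambda S_{j-1}$, with $S_0=0$. Hence $S_j\le z'\sum_{i<j}\lambda^i$, and
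$$\sum_{i\ge3}(x_i-1)_+=\max_{j\ge0}(S_j-j)\le\Phi(z').$$

The left side of (23) is thus at most $G(x_2)$, where
$$G(x)=x-1+\Phi\{(1+\kappa)z_*-2\kappa x\}.$$
This function is convex. Because $1<z_*<2$, its endpoint values satisfy
$$G(z_*)=z_*-1+\Phi(\lambda z_*)=\Phi(z_*),\qquad G(1)=\Phi\{z_*-\kappa(2-z_*)\}<\Phi(z_*).$$
This proves (23).

If $\lambda z_*<1$ and $N\ge3$, there is also a constant $c'>0$ such that
$$\sum_{i\ge2}\max(x_i-1,-c)\le\Phi(z_*)-c'. \tag{24}$$
Indeed, if $z_*\le1$, then (22) gives $x_3\le(1+\kappa)/(1+2\kappa)<1$. If $z_*>1$, equality in (23) forces $x_2=z_*$, and then $x_3\le\lambda z_*<1$. So the left side of (24) is strictly below $\Phi(z_*)$ at every point of the compact set (22), which proves (24).

**Step 4: conclusion.** Suppose that $s\le d/2$, so $z_*=z$. The bias (20) is $O(n^{-\rho})$. The linear term has variance $O(1/n)$, and the estimate of (9) has variance $O(n^{z-2})$. Both are $O(n^{-2\rho})$ by (4).

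By (21), (23) and Lemma 3.1b, the sum of the remaining monomials has variance
$$\lessapprox n^{-1+\Phi(z)}=n^{-2\rho}.$$
If $\lambda<1/2+s/d$, then $\lambda z<1$, and (24) makes this variance $o(n^{-2\rho})$. No logarithm remains in that case. Since $\mathbb EA\ge\epsilon$, dividing by $\bar A$ and clipping changes the risk by at most a constant factor plus $O(n^{-1/2})$.

Now suppose that $s>d/2$, so $d/(2s)<z_*<1$ and $\Phi(z_*)=0$. The bias is $o(n^{-1/2})$. By (24) and $V(l)\to0$, the variance of $\hat\Psi$ is $o(1/n)$. The risk bound follows as before.

Moreover, $\|\phi-\phi^\star\|_\infty\lesssim2^{-k_0}$ by Lemma 2.3c, and the pilot uses only $o(n)$ observations. Therefore
$$\hat\psi-\psi=\frac1n\sum_{i=1}^n\{\phi^\star(\mathcal D_i)-\mathbb E\phi^\star\}+o_P(n^{-1/2})$$
uniformly over $\mathcal P$. The delta method gives the stated expansion for every coordinate. Since $\varphi$ is uniformly bounded, the central limit theorem completes the proof. ∎
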